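# Exact Limits on Step Sizes and Feedback Delays for Bandit Learning in Games with Residual Estimates and a Priority Queue

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Hu proposed a bandit learning algorithm for continuous games with delayed feedback, built from residual pseudo-gradient estimates and a priority queue. We determine how far its almost sure convergence guarantee extends. We treat the Euclidean version of the algorithm, over all games with $C^1$ costs and a Lipschitz, pseudo-monotone plus pseudo-gradient. Schedules are deterministic, nonincreasing and regular: the query radius vanishes, has bounded successive ratios, and dominates the step size. For delays that are common to all players and independent of the exploration, three summability conditions are necessary and sufficient for convergence. Some regular schedule tolerates a nondecreasing bound $\bar d(k)$ on such delays exactly when $\sum_k k/(k+\bar d(k))^2=\infty$, which puts the limit at order $k\sqrt{\log k}$. For player-dependent delays, the exact criterion is $\liminf_k\bar d(k)/k=0$. For power laws, all the inequalities of Huang and Hu are necessary, and they remain sufficient under heterogeneous growing delays, a case those authors left open.

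## I. INTRODUCTION

Players in a networked system often observe only the cost of the action they took, and they observe it late. Huang and Hu [1] designed a learning rule for this situation. Each player builds a pseudo-gradient estimate from two consecutive costs, stores it in a priority queue, and consumes at most one estimate per round. They proved almost sure (a.s.) convergence to a critical point in pseudo-monotone plus games. In their theorem, the step size, query radius and delay bound are of orders $k^{-\alpha_\gamma}$, $k^{-\alpha_\delta}$ and $k^{\alpha_d}$, where $0\le\alpha_d<1$ and

$$
\tfrac12<\alpha_\gamma\le1,\qquad \alpha_\gamma>\alpha_\delta,\qquad \alpha_\gamma+\alpha_\delta>1,\qquad 2\alpha_\gamma-\alpha_d>1. \tag{1}
$$

The delays must also be either bounded or identical across players.

We ask whether (1) is forced by the algorithm or only by its analysis, and how fast delays can grow when the schedule is tuned freely.

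*Related Work:* Bravo et al. [2] proved convergence of bandit mirror descent in strictly monotone games. Residual estimates were introduced by Zhang et al. [3] and applied to games in [4]. The priority queue is due to Héliou et al. [5], who treated strictly monotone games with delays $o(k^\alpha)$, $\alpha<1$. Together with [1], this is the closest earlier work, and both give sufficient conditions only.

Larger delays have been handled in other settings. Bistritz et al. [6] allow delays $O(k\log k)$ and show that weighted averages of play approach coarse correlated equilibria. Zhou et al. [7] allow polynomial delays for a single objective. Esposito et al. [8] bound regret and the averaged duality gap under arbitrary delays with gradient feedback. These works use other updates and do not characterize convergence of the actual play.

Our examples draw on three known ideas. Stale gradients destabilize bilinear games [9], [10]. Unequal update frequencies change the limiting differential equation [11]. Convex functions built layer by layer can make optimization methods oscillate [12].

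*Contributions:* The following results concern the Euclidean algorithm and the games, delays and regular schedules defined in Section II.

1. We give a necessary and sufficient condition for convergence under homogeneous delays (Theorem 1). The main example is a $C^\infty$ monotone game in which stale feedback drives one player back and forth along a segment of equilibria.
2. We find exactly which delay bounds some schedule can tolerate (Theorem 3). Homogeneous delays may grow like $k\sqrt{\log k}$, whereas a linear bound on heterogeneous delays defeats every regular schedule.
3. We show that no inequality in (1) can be relaxed, even to an equality, and that the restriction to bounded or identical delays can be dropped (Corollary 1).

These are limits of this algorithm, and we do not claim them for all learning rules.

*Basic Notations:* Norms are Euclidean, $\Pi$ denotes projection, and $a_+=\max\{a,0\}$. The letter $C$ denotes a constant that may change from line to line. For $y\in\mathbb R^2$, let $Ry=(y_2,-y_1)$.

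## II. SETUP AND PRELIMINARIES

### A. Problem Setup

Player $i\in\{1,\dots,N\}$ chooses $x^i\in\mathcal X^i\subset\mathbb R^{n^i}$ and incurs the cost $J^i(x)$. Let $\mathcal X=\prod_i\mathcal X^i$ and $F(x)=[\nabla_{x^i}J^i(x)]_i$. A *critical point* (CP) is a point $x_*\in\mathcal X$ with $\langle F(x_*),x-x_*\rangle\ge0$ for all $x\in\mathcal X$.

**Assumption 1.** Each $\mathcal X^i$ is compact and convex with nonempty interior, each $J^i$ is $C^1$, and $F$ is Lipschitz.

**Assumption 2.** $F$ is pseudo-monotone plus. That is, $\langle F(x'),x-x'\rangle\ge0$ implies $\langle F(x),x-x'\rangle\ge0$, and if the latter is an equality, then $F(x)=F(x')$.

The Lipschitz property is used in [1]. We state it explicitly because it does not follow from the $C^1$ property.

### B. The Algorithm

A *schedule* consists of positive, deterministic, nonincreasing step sizes $\gamma_k$ and radii $\delta_k$. It is *regular* if

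$$
\delta_k\to0,\qquad \gamma_k/\delta_k\to0,\qquad \sup_k\delta_k/\delta_{k+1}<\infty .
$$

These conditions are also imposed in [1, Lemma 4].

Player $i$ fixes a ball in $\mathcal X^i$ with center $p^i$ and radius $r^i\ge\delta_1$. In round $k$, it draws $u^i_k$ uniformly and independently from the unit sphere and plays

$$
\hat X^i_k=(1-\delta_k/r^i)X^i_k+(\delta_k/r^i)p^i+\delta_ku^i_k .
$$

The cost $\hat J^i_k=J^i(\hat X_k)$ arrives in round $k+d^i_k$. For $t\ge2$, the estimate

$$
G^i_t=\frac{n^i}{\delta_t}\big(\hat J^i_t-\hat J^i_{t-1}\big)u^i_t
$$

enters the queue as soon as both costs have arrived. If the queue is nonempty in round $k$, the round is *active* for player $i$. The player then removes the estimate with the earliest timestamp $s^i(k)$ and sets

$$
X^i_{k+1}=\Pi_{\mathcal X^i}\big(X^i_k-\gamma_kG^i_{s^i(k)}\big).
$$

Otherwise the round is *idle* and $X^i_{k+1}=X^i_k$. This is Algorithm 1 of [1] with the Euclidean mirror map.

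Scaling actions by $\lambda$ and costs by $\lambda^2$ has the same effect as scaling the radii by $\lambda$. We may therefore assume $\delta_1\le1$ in all examples. Their action sets are intervals of length two, with $r^i=1$.

### C. Setup for Feedback Delays

Delays are integers with $0\le d^i_t\le\bar d(t)$, where $\bar d$ is a nondecreasing integer-valued function. Define the deadline and the maximal backlog by

$$
T(t)=t+\bar d(t),\qquad \ell(k)=|\{t<k:T(t)\ge k\}| .
$$

*Heterogeneous* delays may depend on the player and on past play. We only require that $u_t$ be independent of $\mathcal F_t=\sigma(X_1,\dots,X_t,u_1,\dots,u_{t-1})$. *Homogeneous* delays are the special case in which $d^i_t=d_t$ for all $i$ and $(d_t)$ is independent of $(u_t)$.

**Definition 1.** A schedule *tolerates* $\bar d$ homogeneously (respectively, heterogeneously) if $\hat X_k$ converges a.s. to a CP for every game satisfying Assumptions 1 and 2, every initialization, and all homogeneous (respectively, heterogeneous) delays bounded by $\bar d$.

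Since $\hat X_k-X_k\to0$ when $\delta_k\to0$, it suffices to study $X_k$.

## III. EXACT CONVERGENCE CONDITIONS

### A. The Queue and the Estimates

The following lemmas adapt [1, Lemmas 2–4] to arbitrary delay bounds. They are proved in Appendix A.

**Lemma 1.**

(i) The estimate $G^i_t$ is used in a round $\tau^i(t)\in[t,T(t)]$.

(ii) We have $\ell(k+1)-\ell(k)\in\{0,1\}$ and $\ell(k+1)\le\min\{k,\bar d(k)\}$. If $\sum_k\gamma_k^2\ell(k)<\infty$, then $\gamma_k\ell(k)\to0$.

(iii) Let $q$ have increments in $\{0,1\}$, with $q(1)=q(2)=0$ and $q(k)\le\min\{\ell(k),k/2\}$. There are deterministic delays bounded by $\bar d$ under which a round $k\ge2$ is active exactly when $q(k)=q(k-1)$. Such a round uses the timestamp $k-q(k)$.

**Lemma 2.** Under Assumption 1 and a regular schedule, $G_t=F(X_t)+B_t+\xi_t$, where

$$
\|G_t\|\le\bar G,\qquad\|B_t\|\le C\delta_t,\qquad\mathbb E[\xi_t\mid\mathcal F_t]=0 .
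$$

The constants do not depend on the delays. They depend on the costs only through bounds on $\|\nabla J^i\|$ and on the Lipschitz constant of $F$. They remain valid when all step sizes are multiplied by $\kappa\in(0,1]$.

Multiplying all costs by $\kappa$ is equivalent to multiplying all step sizes by $\kappa$. We always take the second view, so that $F$ and $G_t$ refer to the unscaled costs.

### B. Main Results

Consider the conditions

$$
\text{(C1)}\ \sum_k\gamma_{T(k)}=\infty,\qquad\qquad\text{(C2)}\ \sum_k\gamma_k\delta_k<\infty,
$$

$$
\text{(C3)}\ \sum_k\gamma_k^2(1+\ell(k))<\infty,\qquad\text{(C4)}\ \sum_k(\gamma_k-\gamma_{T(k)})<\infty .
$$

**Theorem 1.** Let the schedule be regular.

(i) It tolerates $\bar d$ homogeneously if and only if (C1)–(C3) hold. If one of them fails, then for every $\varepsilon>0$ convergence to a CP fails with probability at least $1-\varepsilon$ in some game with at most three players, scalar actions and deterministic homogeneous delays.

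(ii) If (C1)–(C4) hold, it tolerates $\bar d$ heterogeneously.

Sufficiency is proved in Appendix B, and necessity follows from Section IV.

**Theorem 2.** Suppose $\liminf_k\bar d(k)/k>0$, and let the schedule be regular with $\sum_k\gamma_k=\infty$ and $\sup_kk\gamma_k<\infty$. For every $\varepsilon>0$, there are a strongly monotone two-player game with polynomial costs and unique CP $0$, an initial point, and deterministic heterogeneous delays bounded by $\bar d$, such that

$$
\mathbb P\big(\|X_k\|\ge1/4\text{ for all }k\big)\ge1-\varepsilon .
$$

The proof is given in Appendix F. The next two results are derived in Appendix G.

**Theorem 3.**

(i) Some regular schedule tolerates $\bar d$ homogeneously if and only if
$$
\sum_k\frac{k}{(k+\bar d(k))^2}=\infty .
$$

(ii) Some regular schedule tolerates $\bar d$ heterogeneously if and only if $\liminf_k\bar d(k)/k=0$.

For example, a bound of order $k(\log k)^\beta$ can be tolerated homogeneously exactly when $\beta\le1/2$. It can be tolerated heterogeneously exactly when $\beta<0$.

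**Corollary 1.** Let $\gamma_k=\gamma_0(k+K_\gamma)^{-\alpha_\gamma}$, $\delta_k=\delta_0(k+K_\delta)^{-\alpha_\delta}$ and $\bar d(k)=\lceil k^{\alpha_d}+\bar d_0\rceil$, where $\alpha_\gamma,\alpha_\delta>0$, $0\le\alpha_d<1$ and $\bar d_0\ge0$. Homogeneous tolerance, heterogeneous tolerance and the inequalities (1) are equivalent.

## IV. COUNTEREXAMPLES

All delays in this section are deterministic and homogeneous, and $\varepsilon>0$ is arbitrary. We begin with three elementary cases, proved in Appendix C.

**Proposition 1.** In each of the following cases, there is a game with linear costs in which play a.s. fails to converge to a CP:

(i) the schedule is regular and (C1) fails;

(ii) the schedule is regular and $\sum_k\gamma_k^2=\infty$;

(iii) the schedule is as in Corollary 1, with $\alpha_\gamma\le\alpha_\delta$.

### A. Drift Caused by Stale Feedback

Three players control the coordinates of $x=(y_1,y_2,z)\in[-1,1]^3$. Let $\phi(w)=\int_0^{w_+}e^{-1/v}\,dv$ and $\nu_j=8^{-j}$. For coefficients $0<\epsilon_j\le2^{-j}$, define

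$$
w_j(x)=\|y\|^2-\nu_j\Big(1+\frac{(-1)^jz}{4}\Big),\qquad f=\sum_{j\ge1}\epsilon_j\,\phi(w_j),
$$

$$
J^1=y_1y_2+f,\qquad J^2=-y_1y_2+f,\qquad J^3=f. \tag{2}
$$

The function $f$ is convex and $C^\infty$, and $F=(Ry,0)+\nabla f$ is monotone. Every point with $y=0$ is a CP.

To verify Assumption 2, suppose $\langle F(x)-F(x'),x-x'\rangle=0$. Then $f$ is affine on the segment $[x,x']$ and $\nabla f(x)=\nabla f(x')$. If $y\ne y'$, some $w_j$ is positive and strictly convex on part of this segment, which makes $f$ strictly convex there. Hence $y=y'$ and $F(x)=F(x')$.

The terms of $f$ act as nested, tilted walls around the segment $\{y=0\}$. Stale feedback makes the rotation of $y$ spiral outward against a wall, and the tilt of that wall pushes $z$ sideways. As the staleness fades, play moves to the next wall, which is tilted the other way.

**Proposition 2.** Suppose the schedule is regular, $\sum_k\gamma_k^2<\infty$, (C2) holds, and (C3) fails. There are coefficients $\epsilon_j$, a cost scale $\kappa$, an initial point and delays bounded by $\bar d$ for which the following holds in (2) with probability at least $1-\varepsilon$: the coordinate $z$ exceeds $1/2$ infinitely often and falls below $-1/2$ infinitely often.

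The proof is given in Appendix D.

### B. Drift Caused by the Query Radius

Two players control $(y,z)\in[0,2]\times[-1,1]$. Let $g$ be $C^1$, with $g(0)=0$ and $|g'|\le1/4$. The equation $y=v+g(v)z$ defines a $C^1$ function $v(y,z)$ with $4y/5\le v\le4y/3$. Set

$$
J^1=y,\qquad J^2=-\int_0^zg(v(y,\zeta))\,d\zeta . \tag{3}
$$

The costs and $F=(1,-g(v))$ are $C^1$. For two points $x,x'$ with values $v,v'$,

$$
\langle F(x),x'-x\rangle=(v'-v)+(g(v')-g(v))z' .
$$

This has the sign of $v'-v$, so Assumption 2 holds. The CPs form the edge $y=0$, and exploration keeps the expected action at distance at least $\delta_k$ from this edge.

**Proposition 3.** Suppose the schedule is regular, $\sum_k\gamma_k^2<\infty$, and (C2) fails. For a suitable $g$ and zero delays, the following holds in (3) with probability at least $1-\varepsilon$: the coordinate $z$ exceeds $1/2$ infinitely often and falls below $-1/2$ infinitely often.

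The proof is given in Appendix E. Propositions 1(i), 1(ii), 2 and 3 cover every failure of (C1)–(C3), which proves necessity in Theorem 1.

## V. CONCLUSION

For the Euclidean algorithm under Assumptions 1 and 2, the exponents in [1] cannot be improved, but the admissible delays can be enlarged. With regular schedules, homogeneous and heterogeneous delays have different limits, and the difference appears at linear growth.

We have not shown that (C4) is necessary for each individual schedule. Also, (3) is our only example whose costs are not $C^\infty$, and (C2) may admit a relaxation for smoother costs.

## APPENDIX

### A. Proofs of Lemmas 1 and 2

*Lemma 1(i).* The estimate $G^i_t$ arrives in a round between $t$ and $T(t)$. Suppose it is still unused after round $T(t)$. Let $k_0\le T(t)$ be the last round in which no timestamp at most $t$ is used; round $1$ is such a round. No timestamp at most $t$ is in the queue in round $k_0$. Hence $G^i_t$ and the estimates used in rounds $k_0+1,\dots,T(t)$ all arrive after round $k_0$. This gives $T(t)-k_0+1$ distinct timestamps $s$ with $k_0<T(s)\le T(t)$, which is impossible because $T$ is strictly increasing.

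*Lemma 1(ii).* We have $\ell(k+1)=\ell(k)+1-|\{t:T(t)=k\}|$, which gives the increments. Every $t$ counted by $\ell(k+1)$ satisfies $k-\bar d(k)<t\le k$, which gives the upper bound. For $m\in[k-\ell(k)/2,k]$ we have $\ell(m)\ge\ell(k)/2$. Therefore $\gamma_k^2\ell(k)^2/4\le\sum_{m\ge k/2}\gamma_m^2\ell(m)\to0$.

*Lemma 1(iii).* The map $s(k)=k-q(k)$ is an increasing bijection from the designated active rounds onto $\{2,3,\dots\}$. Set $d_1=0$ and $d_{s(k)}=q(k)$ for these rounds. The delays are nondecreasing, so $G_{s(k)}$ arrives in round $k$ and is used at once. Finally, $q(k)\le\ell(k)$ implies $T(s(k))\ge k$, that is, $d_{s(k)}\le\bar d(s(k))$. ∎

*Lemma 2.* We have $\|G_t\|\le C\|\hat X_t-\hat X_{t-1}\|/\delta_t$. By regularity and nonexpansiveness of the projection,

$$
\|G_t\|\le C+C\frac{\gamma_{t-1}}{\delta_{t-1}}\max_{s<t}\|G_s\| .
$$

The coefficient of the maximum is at most $1/2$ from some $t_0$ on, and $\|G_t\|\le C/\delta_{t_0}$ before that. Induction gives $\bar G$.

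The cost $\hat J^i_{t-1}$ is $\mathcal F_t$-measurable, so it does not contribute to $\mathbb E[G^i_t\mid\mathcal F_t]$. By the divergence theorem, as in [13], this expectation is an average of $F^i$ over points within $C\delta_t$ of $X_t$. This bounds $B_t$. ∎

### B. Sufficiency in Theorem 1

In the homogeneous case, condition on the delays and put $\omega_t=\gamma_{\tau(t)}$. In the heterogeneous case, put $\omega_t=\gamma_t$. In both cases $\omega_t$ is deterministic, and Lemma 1(i) gives

$$
\omega_t\le\gamma_t,\qquad\sum_t\omega_t=\infty,\qquad\sum_t|\omega_t-\gamma_{\tau^i(t)}|<\infty . \tag{B.1}
$$

For a CP $x_*$, let $U_k=\frac12\|X_k-x_*\|^2$. Nonexpansiveness gives, for $K'>K\ge2$,

$$
U_{K'}-U_K\le-\sum_i\sum_{t:\,K\le\tau^i(t)<K'}\gamma_{\tau^i(t)}\langle G^i_t,X^i_{\tau^i(t)}-x^i_*\rangle+C\sum_{k\ge K}\gamma_k^2 .
$$

We make four replacements in the double sum. Each costs $o(1)$ as $K\to\infty$, uniformly in $K'$ and $x_*$.

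1. Replace $X^i_{\tau^i(t)}$ by $X^i_t$. The error is bounded by a tail of $C\sum_t\sum_{m=t}^{T(t)-1}\gamma_m^2=C\sum_m\gamma_m^2\ell(m+1)$, which is finite by (C3).
2. Replace the index set by $K\le t<K'$. Only indices with $t<K\le\tau^i(t)$ or $t<K'\le\tau^i(t)$ are affected. The error is at most $C\gamma_K\ell(K)+C\gamma_{K'}\ell(K')$, which vanishes by Lemma 1(ii).
3. Replace $\gamma_{\tau^i(t)}$ by $\omega_t$, using (B.1).
4. Replace $G_t$ by $F(X_t)$. The bias is summable by (C2). The martingale series $\sum_t\omega_t\xi_t$ and $\sum_t\omega_t\langle\xi_t,X_t\rangle$ converge a.s. by (C3).

Thus, on a single event of probability one and for all CPs $x_*$,

$$
U_{K'}-U_K\le-\sum_{t=K}^{K'-1}\omega_t\langle F(X_t),X_t-x_*\rangle+o(1).
$$

The summands are nonnegative by pseudo-monotonicity. So $U_k$ converges for every CP, and the series is finite.

We conclude as in [1]. Fix a CP $x_*$, which exists by compactness and continuity. Since $\sum_t\omega_t=\infty$, some cluster point $\bar x$ satisfies $\langle F(\bar x),\bar x-x_*\rangle=0$. Assumption 2 gives $F(\bar x)=F(x_*)$. Hence $\langle F(\bar x),x-\bar x\rangle=\langle F(x_*),x-x_*\rangle\ge0$ for all $x$, and $\bar x$ is a CP. Then $\|X_k-\bar x\|$ converges, and its limit is zero. ∎

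### C. Proof of Proposition 1

All action sets are $[-1,1]$.

*(i)* Take one player with cost $\kappa x$, and let $X_1=1$ and $d_t=\bar d(t)$. Then $\tau(t)=T(t)$, so the total movement is at most $\kappa\bar G\sum_t\gamma_{T(t)}$. This is less than $1$ for small $\kappa$, while the only CP is $-1$.

In the other two cases, delays are zero and player 2 has cost $0$ and starts at $0$. Thus $\hat X^2_k=\delta_ku^2_k$.

*(ii)* Let $J^1$ equal the action of player 2, so that $F=0$. Then

$$
G^1_k=\big(u^2_k-(\delta_{k-1}/\delta_k)u^2_{k-1}\big)u^1_k
$$

is bounded, with conditional mean zero and conditional variance at least one. A martingale with bounded increments and infinite total conditional variance is a.s. unbounded in both directions. This applies to $\sum_k\gamma_kG^1_k$.

If $X^1_k$ converged, it would eventually avoid one endpoint, say $+1$. From then on $X^1_{k+1}\ge X^1_k-\gamma_kG^1_k$, so $X^1_k$ would be unbounded. This is a contradiction.

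*(iii)* Let $J^1=\Lambda(x^1+4x^2)$, where superscripts index players. Since $\inf_k\gamma_k/\delta_k>0$, we can choose $\Lambda$ so that $\lambda_k=\Lambda\gamma_k/\delta_k\ge\max\{6,4\cdot16^{\alpha_\delta}\}$ for all $k$. Define the $\mathcal F_k$-measurable quantity

$$
W_k=(1-\delta_k)X^1_k-\hat X^1_{k-1}-4\delta_{k-1}u^2_{k-1}.
$$

Before projection, player 1 moves by $e_k=-\lambda_k(W_k+\delta_ku^1_k+4\delta_ku^2_k)u^1_k$.

Call round $k$ *favorable* if $u^2_k=-u^1_k=\operatorname{sgn}W_k$, with $\operatorname{sgn}0=1$. This has conditional probability $1/4$ and gives $e_k=\lambda_k(|W_k|+3\delta_k)\ge16\delta_k$. If $\delta_k\le1/2$ and the move is not clipped, then

$$
W_{k+1}\ge e_k/2-4\delta_k\ge e_k/4 .
$$

Successive favorable moves therefore grow by a factor of at least $16^{\alpha_\delta}$. So $\log_{16}k+O(1)$ favorable rounds starting at round $k$ bring $X^1$ to $+1$. Such a run has conditional probability at least $k^{-1/2}/C$. The conditional Borel–Cantelli lemma, applied to consecutive blocks, shows that a.s. $X^1_k=1$ infinitely often. Every CP has $x^1=-1$. ∎

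### D. Proof of Proposition 2

**Step 1: the delays.** We construct $q$ for Lemma 1(iii). Write

$$
s(k)=k-q(k),\qquad\beta_k=\sum_{m=s(k)}^k\gamma_m,\qquad A_k=\sum_{m\le k}\gamma_m\beta_m .
$$

Round $2$ is active. A round $k\ge3$ is idle if and only if round $k-1$ is active, $q(k-1)<\ell(k)$, and $\beta_{k-1}A_{k-1}\le1$. Then $q(k)\le\min\{\ell(k),k/2\}$, as required.

We claim that $A_k\to\infty$. Suppose not. Since $s$ is nondecreasing and unbounded,

$$
\beta_k^2\le2\sum_{m=s(k)}^k\gamma_m\beta_m\to0 .
$$

So the third requirement for idling holds eventually. For large $k$, either one of the rounds $k-1,k$ is idle, or $q(k)\ge\ell(k)$. By Lemma 1(ii),

$$
2q(k)-\ell(k)\ge\min\{2q(k-2)-\ell(k-2),0\}.
$$

Hence $\beta_k\ge\gamma_kq(k)\ge\gamma_k(\ell(k)-C)/2$. Since $\sum_k\gamma_k^2<\infty$ and (C3) fails, this gives $A_k\to\infty$, a contradiction.

In active rounds $\beta_k\le\beta_{k-1}$, and in idle rounds $\beta_k=\beta_{k-1}+\gamma_k\le1/A_{k-1}+\gamma_k$. Therefore $\beta_k\to0$. If there are only finitely many idle rounds, this follows directly from $\gamma_k\to0$.

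Let $\eta_k=\kappa\gamma_k$ in active rounds and $\eta_k=0$ in idle rounds, and put $b_k=\sum_{m=s(k)}^{k-1}\eta_m\le\beta_k$. Every idle round $k\ge3$ follows an active one. This gives $\gamma_k\beta_k\le\gamma_{k-1}\beta_{k-1}+\gamma_k^2$ for idle $k$, and $\beta_k\le\gamma_{s(k)}+2b_k/\kappa+\gamma_k$ for active $k$. As $s$ is injective on active rounds and $\sum_k\gamma_k^2<\infty$, we obtain

$$
\beta_k\to0,\qquad\sum_k\eta_kb_k=\infty . \tag{D.1}
$$

**Step 2: a drift inequality.** In this step we allow $0\le\epsilon_j\le2^{-j}$ and $0<\kappa\le1$. Lemma 2 holds uniformly in these parameters, and so do all estimates in this step. Call a random sequence $(e_k)$ *negligible* if

$$
\mathbb E\sup_{K'\ge K}\Big|\sum_{k=K}^{K'}e_k\Big|\to0\quad\text{as }K\to\infty,
$$

uniformly in the parameters. Its series then converges a.s.

Write $X_k=(Y_k,Z_k)$ and $\rho_k=\|Y_k\|^2$. Let $k$ be active and $s=s(k)$. Then $\|X_k-X_s\|\le\bar Gb_k=o(1)$, and

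$$
|\langle Y_k,RY_s\rangle|=|\langle Y_k-Y_s,RY_s\rangle|\le Cb_k . \tag{D.2}
$$

Suppose $\rho_k\le1/4$ and $k$ is large. Then $Y$ is not clipped in rounds $s,\dots,k-1$. The estimates used in these rounds have timestamps in $[s(s),s]$, so they were taken within $\bar G\beta_s=o(1)$ of $X_s$. Consequently,

$$
Y_k-Y_s=-b_k\big(RY_s+\nabla_yf(X_s)+o(1)\big)-N_k,\qquad N_k=\sum_{m=s}^{k-1}\eta_m\xi^y_{s(m)},
$$

where $\xi^y$ denotes the first two components of $\xi$. Since $\nabla_yf(X_s)$ is parallel to $Y_s$,

$$
-\langle Y_k,RY_s\rangle\ge b_k(\rho_k-o(1))-\|N_k\| .
$$

Orthogonality of martingale differences gives $\mathbb E\|N_k\|^2\le C\gamma_sb_k$. For fixed $c>0$, the inequality $(a-b)_+\le a^2/b$ yields

$$
\mathbb E(\|N_k\|-cb_k/4)_+\le C\gamma_s/c .
$$

This also holds when $b_k=0$, since then $N_k=0$. As $\sum_k\eta_k\gamma_{s(k)}\le\sum_t\gamma_t^2$, the nonnegative sequence $e'_k=\eta_k(\|N_k\|-cb_k/4)_+$ is negligible. For large $k$ we have shown

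$$
-\eta_k\langle Y_k,RY_s\rangle\ge\tfrac c2\eta_kb_k-e'_k\qquad\text{whenever }c\le\rho_k\le\tfrac14 . \tag{D.3}
$$

Now let $\Phi(x)=h(\|y\|^2)+\Lambda z$ with $h\in C^2$, and put $a_i=\epsilon_i\phi'(w_i(X_s))\ge0$. In any round where the projection does not decrease $\Phi$, Taylor's formula gives

$$
\Phi(X_{k+1})-\Phi(X_k)\ge-2\eta_kh'(\rho_k)\langle Y_k,RY_s\rangle+\eta_k\sum_ia_iH_i+e_k, \tag{D.4}
$$

$$
H_i=\Lambda(-1)^i\nu_i/4-4h'(\rho_k)\langle Y_k,Y_s\rangle,
$$

where $e_k=-\eta_k\langle\nabla\Phi(X_k),B_s+\xi_s\rangle-C\eta_k^2$.

The sequence $e_k$ is negligible. Its bias part is summable by (C2). Its noise part is a martingale difference sequence, because $X_k$ depends only on estimates with timestamps below $s$. Doob's inequality and $\sum_k\gamma_k^2<\infty$ then apply.

**Step 3: play rarely approaches the axis.** Let $\mathcal G_j$ be the game with $\epsilon_i=0$ for all $i>j$. Take $\Lambda=0$ and a nondecreasing $h$ that equals $0$ on $[0,\nu_j/4]$ and $1$ on $[\nu_j/2,\infty)$. Projection does not change $\Phi$.

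If $h'(\rho_k)\ne0$ and $k$ is large, then $\rho_s<3\nu_j/4$, so all $a_i$ vanish. By (D.3) and (D.4), the increments of $h(\rho_k)$ are eventually bounded below by a negligible sequence. Markov's inequality gives, in $\mathcal G_j$,

$$
\mathbb P\big(\rho_K\ge\nu_j/2,\ \rho_k\le\nu_j/4\text{ for some }k>K\big)\le\pi_j(K). \tag{D.5}
$$

Here $\pi_j(K)\to0$ as $K\to\infty$, and $\pi_j$ does not depend on $\kappa,\epsilon_1,\dots,\epsilon_j$.

**Step 4: the innermost wall moves $z$.** Consider $\mathcal G_j$ with $\epsilon_j>0$. We claim that, a.s. on the event that $\rho_k>\nu_j/4$ eventually, $(-1)^jZ_k>1/2$ infinitely often.

Take $\Lambda=84(-1)^j$. Let $h'$ be nonincreasing, equal to $1$ on $[0,2\nu_j]$ and equal to $-11$ on $[4\nu_j,\infty)$. Consider a large active $k$ with $\rho_k>\nu_j/4$ and $(-1)^jZ_k\le1/2$.

Clipping $y$ lowers $\|y\|^2$ within $[1,\infty)$, where $h$ is decreasing. The coordinate $z$ can be clipped only at $-(-1)^j$. Neither operation decreases $\Phi$, so (D.4) applies. Its wall terms satisfy the following bounds.

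- If $i<j$ and $a_i>0$, then $\rho_s>3\nu_i/4\ge6\nu_j$. Hence $h'(\rho_k)=-11$ and $\langle Y_k,Y_s\rangle\ge\nu_i/2$, so $H_i\ge-21\nu_i+22\nu_i>0$.
- If $a_j>0$, then $\langle Y_k,Y_s\rangle\ge0$. When $h'(\rho_k)>0$, we also have $\langle Y_k,Y_s\rangle\le5\nu_j$. In either case $H_j\ge\nu_j$.

If $\rho_k\le2\nu_j$, we apply (D.3) with $c=\nu_j/4$. If $\rho_k>2\nu_j$, then $a_j\ge\epsilon_j\phi'(\nu_j/2)>0$, and the wall term dominates the rotation term by (D.2). In both cases,

$$
\Phi(X_{k+1})-\Phi(X_k)\ge\tfrac{\nu_j}4\eta_kb_k+e_k-2e'_k .
$$

If the claim failed, (D.1) would force $\Phi(X_k)\to\infty$ with positive probability. But $\Phi$ is bounded on $\mathcal X$.

**Step 5: combining the walls.** Choose $K_0$ with $\pi_1(K_0)\le\varepsilon/4$, and let $X_1=(1/2,0,0)$. By Lemma 2, we can fix $\kappa$ so small that $\rho_{K_0}>\nu_1/2$ surely, for every choice of coefficients. Let $\epsilon_1=1/2$, and let $E_0$ be the sure event.

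Suppose we have chosen $\epsilon_1,\dots,\epsilon_j$, a round $K_{j-1}$ with $\pi_j(K_{j-1})\le\varepsilon2^{-j-1}$, and an event $E_{j-1}$ on which $\rho_{K_{j-1}}>\nu_j/2$ in $\mathcal G_j$. For $K_j>K_{j-1}$, let $E_j\subseteq E_{j-1}$ be the event that, in $\mathcal G_j$,

$$
\rho_{K_j}>\nu_j/4\quad\text{and}\quad(-1)^jZ_k>1/2\text{ for some }k\in(K_{j-1},K_j]. \tag{D.6}
$$

By (D.5) and Step 4, we can take $K_j$ so large that

$$
\mathbb P(E_j)\ge\mathbb P(E_{j-1})-\varepsilon2^{-j},\qquad\pi_{j+1}(K_j)\le\varepsilon2^{-j-2}.
$$

Actions are scalar, so only finitely many sign patterns of $u$ can occur before round $K_j$. For each pattern, the iterates up to $K_j$ depend continuously on the costs in the supremum norm. Hence there is $\vartheta_j\in(0,1]$ such that the strict inequalities (D.6) persist on $E_j$ whenever $\sum_{i>j}\epsilon_i\le\vartheta_j$.

Set $\epsilon_{j+1}=2^{-j-1}\min_{i\le j}\vartheta_i$. Since $\nu_j/4>\nu_{j+1}/2$, the induction continues. The resulting coefficients satisfy $\sum_{i>j}\epsilon_i\le\vartheta_j$ for every $j$. In the final game, (D.6) therefore holds for all $j$ on $\bigcap_jE_j$, an event of probability at least $1-\varepsilon$. ∎

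### E. Proof of Proposition 3

Let $\theta_0=0$ and $\theta_j=(-1)^j2^{-j-3}$ for $j\ge1$. For $0<\epsilon_j\le2^{-j}$, define

$$
g(v)=\sum_{j\ge1}(\theta_j-\theta_{j-1})\,\epsilon_j\tanh(v/\epsilon_j).
$$

The differentiated series converges uniformly, so $g\in C^1$ and $|g'|\le1/4$. The $j$-th partial sum $g_j$ satisfies $g_j'(0)=\theta_j$ and $|g-g_j|\le\sum_{i>j}\epsilon_i$.

Write $X_k=(Y_k,Z_k)$. Since $\mathbb E[G^1_k\mid\mathcal F_k]=1$,

$$
Y_{k+1}^2\le Y_k^2-2\gamma_kY_k-2\gamma_kY_k\xi^1_k+C\gamma_k^2 .
$$

So a.s. $Y_k^2$ converges and $\sum_k\gamma_kY_k<\infty$. The failure of (C2) implies $\sum_k\gamma_k=\infty$, and hence $Y_k\to0$.

Consider the game built from $g_j$. For small $y$, we have $(-1)^jg_j(v(y,z))\ge\frac25|\theta_j|y$. The expectation $\mathbb E[G^2_k\mid\mathcal F_k]$ averages $-g_j(v)$ over points with first coordinate $\hat Y_k=(1-\delta_k)Y_k+\delta_k(1+u^1_k)$. This coordinate tends to zero and has conditional mean at least $\delta_k$. Thus, for large $k$ with $(-1)^jZ_k\le1/2$,

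$$
(-1)^j(Z_{k+1}-Z_k)\ge\tfrac25|\theta_j|\gamma_k\delta_k-(-1)^j\gamma_k\xi^2_k,
$$

where $\xi^2_k$ is the noise of player 2. The noise series converges a.s., while $\sum_k\gamma_k\delta_k=\infty$. So a.s. $(-1)^jZ_k>1/2$ infinitely often.

The costs (3) depend continuously on $g$ in the supremum norm. Step 5 of Appendix D, with $\kappa=1$ and with all conditions on $\rho_k$ and $\pi_j$ omitted, now selects the coefficients. ∎

### F. Proof of Theorem 2

**The game.** On $[-1,1]^2$, take $\kappa$ times the costs

$$
J^{1,2}=\pm y_1y_2+\mu\big(\|y\|^2/8+\|y\|^4/4\big).
$$

Then $F=Ry+\mu(\frac14+\|y\|^2)y$ is strongly monotone, with unique CP $0$. By hypothesis, there are $c>0$ and $k_1\ge3$ with $\ell(k)\ge ck$ for $k\ge k_1$. We take $0<\mu\le\min\{c/2,1/4\}$.

**A resonant differential equation.** Let $\theta=(1-\mu)t$ and $\lambda_{1,2}(t)=1-\mu(1\pm\sin2\theta)$. Consider

$$
\dot y_i=-\lambda_i(t)F^i(y),\qquad i=1,2. \tag{F.1}
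$$

We use the classical method of averaging. Identify $y$ with $y_1+\mathrm iy_2$ and set $y=e^{\mathrm i\theta}v$. On bounded sets,

$$
\dot v=\mu\Big[\mathrm i\sin(2\theta)e^{-2\mathrm i\theta}\bar v-\big(\tfrac14+|v|^2\big)v\Big]+O(\mu^2).
$$

The solution map over the period $P=2\pi/(1-\mu)$ is therefore

$$
v\mapsto v+2\pi\mu\,\Psi(v)+O(\mu^2),\qquad\Psi(v)=\tfrac12\bar v-\big(\tfrac14+|v|^2\big)v .
$$

We have $\Psi(1/2)=0$, with Jacobian $\operatorname{diag}(-1/2,-1)$. Choose a closed disc $\mathcal B$ about $1/2$, of radius $r\le1/8$, on which $\langle\Psi(v),v-\frac12\rangle\le-\frac14|v-\frac12|^2$. For small $\mu$, the period map sends $\mathcal B$ to within $(1-\mu)r+O(\mu^2)<r$ of $1/2$. Solutions starting in $\mathcal B$ also satisfy $1/3\le|y|\le2/3$ throughout the period. Fix such a $\mu$.

**The delays.** Let $t_k=\kappa\sum_{m<k}\gamma_m$, which tends to infinity. Put $q^i(k)=0$ for $k<k_1$, and

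$$
q^i(k)=\Big\lfloor\sum_{m=k_1}^k(1-\lambda_i(t_m))\Big\rfloor\qquad\text{for }k\ge k_1 .
$$

Since $0\le1-\lambda_i\le2\mu$, Lemma 1(iii) applies to each player, and $s=s^i(k)\ge k/2$. Let $I^i_k$ be the indicator that round $k$ is active for player $i$. The partial sums of $\lambda_i(t_k)-I^i_k$ are bounded uniformly in $\kappa$.

**Tracking.** In the absence of clipping,

$$
X^i_{k+1}=X^i_k-\kappa\gamma_k\lambda_i(t_k)F^i(X_k)+\kappa\gamma_ke^i_k,
$$

$$
e^i_k=(\lambda_i(t_k)-I^i_k)F^i(X_k)+I^i_k\big(F^i(X_k)-F^i(X_s)-B^i_s-\xi^i_s\big).
$$

We bound $|\sum\kappa\gamma_ke^i_k|$ simultaneously over all intervals of rounds whose $t$-length is at most $P+1$.

- The first term contributes $O(\kappa)$ by summation by parts, because $\kappa\gamma_kF^i(X_k)$ has size and total variation $O(\kappa)$ on such an interval.
- The stale term contributes $O(\kappa)$, because $\|X_k-X_s\|\le C\kappa\sum_{k/2\le m<k}\gamma_m\le C\kappa$.
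- The bias contributes at most $C\kappa\sum_{k\le2m}\gamma_k+C\delta_m$, for every $m$.
- Each player uses its estimates in timestamp order. By Doob's inequality and $\sum_k\gamma_k^2<\infty$, the supremum of the noise contribution is $O(\kappa)$ in $L^2$.

The supremum of the total error thus tends to zero in probability as $\kappa\to0$.

Start at $X_1=(1/2,0)$ and interpolate the iterates linearly in $t$. When the error supremum and $\kappa$ are small enough, Gronwall's inequality shows that, in each period begun in $\mathcal B$, the iterates stay as close as we wish to the corresponding solution of (F.1). They are then never clipped, have norm at least $1/4$, and end the period in $\mathcal B$. Induction over the periods proves the theorem for small $\kappa$. ∎

### G. Proofs of Theorem 3 and Corollary 1

*Theorem 3(i).* Let $M(k)=|\{t:T(t)\le k\}|$ and $m_j=2^{-j}M(2^j)$ for $j\ge0$. Since $M(k)^2=\sum_{t:\,T(t)\le k}(2t-1)$,

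$$
\sum_jm_j^2=\sum_t(2t-1)\sum_{j:\,2^j\ge T(t)}4^{-j}.
$$

This is within constant factors of $\sum_tt/T(t)^2$.

Suppose $\sum_jm_j^2=\infty$, and let $c_j=m_j/(1+\sum_{i\le j}m_i^2)$. By the Abel–Dini theorem, $\sum_jc_j^2<\infty$ and $\sum_jc_jm_j=\infty$. Set

$$
\gamma_k=\sum_{j:\,2^j\ge k}c_j2^{-j},\qquad\delta_k=k^{-1/2}.
$$

Then $\gamma_k=O(1/k)$, so the schedule is regular and (C2) holds. Next, $\sum_t\gamma_{T(t)}=\sum_jc_jm_j=\infty$, which is (C1). Finally, $2^i\gamma_{2^i}=\sum_{j\ge i}2^{i-j}c_j$ is square summable by Young's convolution inequality. Hence $\sum_kk\gamma_k^2<\infty$, which gives (C3).

Conversely, suppose $\sum_jm_j^2<\infty$. Then $\ell(k+1)=k-M(k)\sim k$. So (C3) forces $\sum_kk\gamma_k^2<\infty$, and $(2^j\gamma_{2^j})_j$ is square summable. By the Cauchy–Schwarz inequality,

$$
\sum_t\gamma_{T(t)}\le2\sum_j2^j\gamma_{2^j}\,m_{j+1}<\infty .
$$

Thus (C1) and (C3) cannot both hold. Theorem 1(i) gives both directions.

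*Theorem 3(ii).* Suppose $\liminf_k\bar d(k)/k=0$. Choose integers $K_j\ge2K_{j-1}$ with $\bar d(K_j)\le2^{-j}K_j$, and set

$$
\gamma_k=\sum_{j:\,K_j\ge k}\frac1{K_j},\qquad\delta_k=k^{-1/2}.
$$

For $K_{j-1}<k\le K_j$, we have $\gamma_k\le2/K_j\le2/k$. So the schedule is regular and (C2) holds. The sum in (C3) is at most $4\sum_j(1+\bar d(K_j))/K_j<\infty$. The sum in (C4) equals $\sum_j\ell(K_j+1)/K_j\le\sum_j2^{-j}$. Together with $\sum_k\gamma_k=\infty$, this also gives (C1). Theorem 1(ii) applies.

Conversely, suppose $\liminf_k\bar d(k)/k>0$ and a regular schedule tolerates $\bar d$ heterogeneously. It also does so homogeneously, so (C1) and (C3) hold. Thus $\sum_k\gamma_k=\infty$. Since $\ell(k)\ge ck$ eventually for some $c>0$, Lemma 1(ii) gives $k\gamma_k\to0$. This contradicts Theorem 2. ∎

*Corollary 1.* By Proposition 1(iii), tolerance requires $\alpha_\gamma>\alpha_\delta$, and in that case the schedule is regular. Here $T(k)\sim k$ and $1+\ell(k)$ is of order $k^{\alpha_d}$. So (C1), (C2) and (C3) read $\alpha_\gamma\le1$, $\alpha_\gamma+\alpha_\delta>1$ and $2\alpha_\gamma-\alpha_d>1$, respectively.

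The last inequality implies $\alpha_\gamma>(1+\alpha_d)/2\ge\max\{1/2,\alpha_d\}$. Since $\gamma_k-\gamma_{T(k)}=O(k^{\alpha_d-\alpha_\gamma-1})$, it also implies (C4). Theorem 1 completes the proof. ∎
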